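# A NECESSARY AND SUFFICIENT OPTIMALITY CONDITION OF ORDER $d^{\Theta(n^2)}$ FOR THE $C_M$-EMBEDDED PROBLEM ON SEMIALGEBRAIC REGIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ball inscribed in a nonconvex region may be unable to expand along any straight line and yet expand along a curve. We determine how complicated that curve can be for semialgebraic regions. Let a region in $\mathbf R^n$ be described by any number of polynomials of degree at most $d$, where $d\ge3$. We prove that an inscribed Euclidean ball is locally largest if and only if it expands along no polynomial path of degree at most $4^n(2d-1)^{n^2}$.

The exponent $n^2$ is asymptotically best possible. For $n\ge9$ and $d\ge4$ there is a region, given by polynomial inequalities with nonvanishing gradients, in which a ball can expand, but along no polynomial path of degree less than $\lfloor d/2\rfloor^{(n-6)(n-8)}$. For $d\ge4$, an exponent quadratic in $n$ occurs even when the region is a ball with smooth convex obstacles removed. Ordinary polynomial programs need only degree $d^{O(n)}$.

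**Keywords.** Design centering, $C_M$-embedded problem, higher-order optimality conditions, curve selection, Łojasiewicz exponent.

## 1. INTRODUCTION

For a region $S\subsetneq\mathbf R^n$, $n\ge2$, the Euclidean $C_M$-embedded problem, or design centering problem, is

$$\max_x\ \varphi(x),\qquad \varphi(x)=\operatorname{dist}(x,\mathbf R^n\setminus S). \tag{1.1}$$

Usually the region has the form

$$S=\{y\in\mathbf R^n\mid f_i(y)\le0,\ i=1,\dots,L\},\qquad \nabla f_i(y)\ne0\ \text{ whenever } f_i(y)=0. \tag{1.2}$$

The problem is then a semi-infinite program: maximize $r$ subject to $f_i(x+rw)\le0$ for all $i$ and all $\|w\|\le1$.

Vidigal and Director [2] studied regions given by convex and complementary convex constraints. Xia, Strodiot and Nguyen [1] sought conditions for local optimality that are both necessary and sufficient. They gave such conditions in two cases. In the first, every touching point is strictly of open type: the boundary bends away from the ball. In the second, every touching point is of closed type: the boundary stays on the ball's side of the tangent plane. They observed that in the mixed case a ball may expand along a curve but along no line, and they proposed a test based on quadratic approximation. Second-order conditions for general semi-infinite programs are treated in [3]. They leave the question undecided when the second-order terms vanish.

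For polynomial data one may hope that some finite order decides every case. For an ordinary program of degree $d$ in $n$ variables, order $d^{O(n)}$ suffices, by effective curve selection and Łojasiewicz inequalities [4], [5], [6]. The chain $x_{i+1}=x_i^d$ shows that order about $d^n$ is needed [4].

In (1.1) the objective is itself an optimal value. Quantifier elimination describes its graph by polynomials of degree $d^{O(n)}$, so [5] and [6] give a bound $d^{O(n^2)}$. Related bounds for parametric polynomial systems are in [7]. We know of no earlier example showing that the square in the exponent is needed.

The purpose of this paper is to show that it is needed, and to find its coefficient. Let $N(n,d)$ be the least integer with the following property: in every region of degree at most $d$, every interior point which is not locally optimal has a polynomial ascent path of degree at most $N(n,d)$. We prove that

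$$d^{(n-6)(n-8)}\ \le\ N(n,d)\ \le\ 4^n(2d-1)^{n^2}\qquad(n\ge9,\ d\ge3). \tag{1.3}$$

For $d\ge4$ the lower bound holds within the class (1.2), with $\lfloor d/2\rfloor$ in place of $d$. In both classes, therefore, the degree needed is $d^{(1+o(1))n^2}$ as $n$ and $d$ tend to infinity.

Section 2 proves the upper bound, which assumes no smoothness, no constraint qualification and no finiteness of the touching set. Section 3 proves the lower bound, which is the main new point. Section 4 treats convex obstacles and strict local optima.

We use the following notation and terms.

- A set has *degree at most $d$* if it is a finite Boolean combination of sets $\{f>0\}$, where each $f$ is a real polynomial of degree at most $d$.
- $Y(x)$ is the set of *touching points*, that is, of points of $\operatorname{cl}(\mathbf R^n\setminus S)$ nearest to $x$. If $\varphi(x)>0$, Danskin's formula [3] gives
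$$\varphi'(x;h)=\min_{y\in Y(x)}\langle x-y,h\rangle/\varphi(x). \tag{1.4}$$
- A touching point $y$ is *regular* if two conditions hold. First, $S=\{f\le0\}$ near $y$, where $\deg f\le d$ and $\nabla f(y)\neq0$. Second, $y$ is a nondegenerate minimizer of $\|\cdot-x\|^2$ on $\{f=0\}$.
- An *ascent path* at $x^*$ is a path with $x(0)=x^*$ and $\varphi(x(t))>\varphi(x^*)$ for all small $t>0$.
- $e_i$ is the $i$-th coordinate vector, and $a_+=\max(a,0)$.
- $c$ and $C$ denote positive constants that may depend on the region but not on $x$. The symbol $o(\cdot)$ refers to $x\to0$.

## 2. A NECESSARY AND SUFFICIENT CONDITION

In this section $S$ has degree at most $d$, where $d\ge3$. The point under examination is $0$, and $r_0=\varphi(0)>0$. In general put $m=n$. If all touching points are regular, then $Y(0)$ is finite and we put $m=\min(n,|Y(0)|)$. Define

$$\Delta=4^n(2d-1)^{nm},\qquad M(\tau)=\max_{\|x\|=\tau}\varphi(x).$$

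We follow the maximizers of $\varphi$ on small spheres. The method is to deform the data and count solutions of a Lagrange system, as is done for polynomial programs in [8]. Transversality at several touching points is used for generic submanifolds in [9].

Let $f=(f_1,\dots,f_L)$ be a tuple of polynomials of degree at most $d$. A *type* is a list $I_1,\dots,I_l$, with $1\le l\le m$, of nonempty subsets of $\{1,\dots,L\}$ having at most $n$ elements each. To each type we attach the system

$$\begin{aligned}
&\text{(a)}\quad f_i(y_j)=0 &&(i\in I_j,\ 1\le j\le l),\\
&\text{(b)}\quad y_j-x=\textstyle\sum_{i\in I_j}\nu_{ij}\nabla f_i(y_j)&&(1\le j\le l),\\
&\text{(c)}\quad \|y_j-x\|^2=r^2&&(1\le j\le l),\\
&\text{(d)}\quad \textstyle\sum_j\lambda_j(y_j-x)=\mu x,\\
&\text{(e)}\quad \textstyle\sum_j\lambda_j=1 .
\end{aligned} \tag{2.1}$$

The unknowns are $x,y_j\in\mathbf R^n$ and the scalars $r,\mu,\lambda_j,\nu_{ij}$. They outnumber the equations by one. A real solution is *admissible* if $x\ne0$, $r>0$, all $\lambda_j>0$, and the $y_j$ are affinely independent.

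**Lemma 2.1.** Almost every tuple $f$ has the following properties.

(i) At every point, the gradients of those $f_i$ that vanish there are linearly independent.

(ii) For every type, the Jacobian of (2.1) has full row rank at every admissible solution.

*Proof.* Statement (i) follows from Sard's theorem on varying the constant terms.

For (ii) we use the parametric form of Sard's theorem. It suffices to show that the differential is onto when the coefficients of $f$ are also regarded as unknowns.

Choose affine functions $b_j$ with $b_j(y_i)=\delta_{ij}$. The product of $b_j^2$ and an affine function has degree at most $3\le d$. Its value and gradient vanish at $y_i$ for $i\ne j$, and can be prescribed at $y_j$. For each $j$, some $\nu_{ij}$ is nonzero because $y_j\ne x$. Hence variations of $f$ produce arbitrary variations in (a) and (b), and they do not affect (c)–(e).

Varying $\lambda_1$ changes (e). Moving the $y_j$ radially from $x$ changes (c) arbitrarily and leaves (e) fixed. It remains to change (d) arbitrarily while keeping (c) and (e) fixed to first order.

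Tangential motions of the $y_j$ give the subspace $\sum_j(y_j-x)^\perp$. This is all of $\mathbf R^n$ unless the vectors $y_j-x$ are parallel, which leaves two cases. If $l=1$, then $y_1-x=\mu x$, and varying $\mu$ supplies the missing direction. If $l=2$, then $y_2-x=-(y_1-x)$, and varying $\lambda_1-\lambda_2$ supplies it. □

We call such tuples *generic*. For a generic tuple, every admissible solution lies on a one-dimensional irreducible component of the complex solution set of (2.1).

The multihomogeneous Bézout theorem [10] states the following. Split the unknowns of a square polynomial system into groups of sizes $n_0,\dots,n_l$, and let equation $q$ have degree at most $d_{qj}$ in group $j$. Then the number of isolated complex solutions is at most the coefficient of $\prod_jw_j^{n_j}$ in $\prod_q\sum_jd_{qj}w_j$.

**Lemma 2.2.** Let $\Gamma$ be a one-dimensional irreducible component of the complex solution set of (2.1), and let $\ell$ be a linear form in $x$. Then some nonzero polynomial $P$ of degree at most $\Delta$ satisfies $P(\ell(x),r)=0$ on $\Gamma$.

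*Proof.* If the image of $\Gamma$ in the $(\ell(x),r)$-plane is a point, take $P$ of degree one. Otherwise the closure of the image is a plane curve. A general line meets this curve in as many points as its degree, and all of them are images of points of $\Gamma$ lying on no other component. Those points of $\Gamma$ are isolated solutions of (2.1) together with the equation of the line.

Take $(\nu_{ij})_{i\in I_j}$ as group $j$, and all other unknowns as group $0$. The equations (b) for $y_j$ have degree at most $d-1$ in group $0$ and degree one in group $j$. The other equations involve only group $0$. The Bézout number is therefore

$$2^{n+l}\prod_{j=1}^l\binom n{|I_j|}d^{|I_j|}(d-1)^{n-|I_j|}\ \le\ 2^{n+l}(2d-1)^{nl}\ \le\ \Delta.\qquad\square$$

**Lemma 2.3.** There are $\delta>0$, generic tuples $f^k$ of a fixed length, and functions $\varphi_k$ converging uniformly to $\varphi$ on $\{\|x\|\le\delta\}$, with the following property. For $0<\tau<\delta$, the function $\varphi_k$ attains its maximum on the sphere $\|x\|=\tau$, and every maximizer $x$ extends, with $r=\varphi_k(x)$, to an admissible solution of (2.1) for $f^k$ and some type.

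*Proof.* We first construct $\varphi_k$ when $m=n$. The complement of $S$ is a finite union of sets, each defined by finitely many conditions $f_i>0$ or $f_i\ge0$. Give every occurrence of a polynomial its own index. Take $\delta=r_0/2$. For $\|x\|\le\delta$ we have $\varphi(x)\le3r_0/2$, so points outside the ball $B=\{\|y\|\le3r_0\}$ play no part.

Replace each condition $f_i>0$ by $f_i-\eta\ge0$. As $\eta\downarrow0$ the resulting sets increase to the original ones. Their distance functions converge pointwise, and hence uniformly, since they are $1$-Lipschitz.

Now fix $\eta$, so that every condition has the form $g_i\ge0$. Replace $(g_i)$ by a generic tuple $(\tilde g_i)$ with $g_i\le\tilde g_i\le g_i+\eta'$ on $B$. By compactness, the distance functions converge again as $\eta'\downarrow0$. A diagonal choice gives $f^k$ and $\varphi_k$.

Suppose instead that all touching points are regular. Near $0$, the function $\varphi$ is then the distance from the union of sets $\{f_j\ge0\}\cap U_j$, where $U_j$ is a small closed ball about the $j$-th touching point. Replace $(f_j)$ by generic tuples tending to it. By the implicit function theorem, for small $\delta$ and large $k$, each perturbed set has exactly one point nearest to $x$, and that point is interior to $U_j$. So $\varphi_k\to\varphi$ uniformly, and $x$ has at most $|Y(0)|$ nearest points.

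In either case we may assume $\varphi_k>0$. Let $x$ maximize $\varphi_k$ on its sphere, and project the vectors $y-x$, for all nearest points $y$, onto $x^\perp$. By (1.4) and separation, $0$ is in the convex hull of the projections. Carathéodory's theorem in $x^\perp$ gives $l\le m$ affinely independent nearest points and positive weights satisfying (c)–(e). Lemma 2.1(i) and the Lagrange multiplier rule give (a) and (b), with $1\le|I_j|\le n$. □

We use standard facts about semialgebraic sets from [11]. In particular $\varphi$ and $M$ are semialgebraic, so $M(\tau)-r_0$ has a constant sign for small $\tau>0$. We also use curve selection: a point in the closure of a semialgebraic set is the endpoint of an analytic arc in that set.

**Theorem 2.4.** Suppose that $M(\tau)-r_0$ has the nonzero sign $\pm$ for small $\tau>0$. Then there are an integer $e$ with $1\le e\le\Delta$ and an analytic path $\xi$ with $\xi(0)=0$ such that, for small $t>0$,

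$$\varphi(\xi(t))=M(\|\xi(t)\|)=r_0\pm t^e. \tag{2.2}$$

*Proof.* Take $f^k$ from Lemma 2.3. There are finitely many types, and Bézout's inequality bounds the number of components for each type independently of $k$. List the one-dimensional components, with repetitions if necessary, as $\Gamma_{k,1},\dots,\Gamma_{k,Q}$.

For each rational linear form $\ell$, Lemma 2.2 gives a polynomial $P_{k,q,\ell}$ for $\Gamma_{k,q}$. Normalize its coefficient vector to have length one. Along a diagonal subsequence, all these polynomials converge to nonzero polynomials $P_{q,\ell}$ of degree at most $\Delta$. The sets

$$V_q=\{(x,r)\in\mathbf R^{n+1}\mid P_{q,\ell}(\ell(x),r)=0\text{ for all rational }\ell\}$$

are real algebraic.

Fix $\tau\in(0,\delta)$, and choose maximizers $x_k$ of $\varphi_k$ on the sphere of radius $\tau$. Along a further subsequence they converge, and the associated solutions lie on components with the same label $q$. The limit $x$ satisfies $\varphi(x)=M(\tau)$ and $(x,\varphi(x))\in V_q$. Thus, for some $q$, the point $(0,r_0)$ lies in the closure of the semialgebraic set

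$$\{(x,r)\in V_q\mid x\ne0,\ r=\varphi(x)=M(\|x\|)\}.$$

Curve selection and an analytic change of parameter give (2.2) for some $e\ge1$. Taking a power of $t$ as the new parameter, we may assume that $e$ and the exponents occurring in $\xi$ have greatest common divisor one.

It remains to bound $e$. Finitely many of the exponents of $\xi$ already have no common divisor with $e$. Choose a rational $\ell$ that annihilates none of their coefficient vectors. Then the $e$ series $\ell(\xi(\omega t))$, where $\omega^e=1$, are distinct. They are all roots of $P_{q,\ell}(\,\cdot\,,r_0\pm t^e)$, a nonzero polynomial of degree at most $\Delta$ over the field of Laurent series in $t$. Hence $e\le\Delta$. □

**Optimality Condition 2.5.** Let $S$ have degree at most $d$, where $d\ge3$, and let $r_0=\varphi(0)>0$.

(i) The point $0$ is locally optimal for (1.1) if and only if it has no polynomial ascent path of degree at most $\Delta$. If it is not locally optimal, there are $e\le\Delta$ and vectors $h_1,\dots,h_e$ with

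$$\varphi(th_1+\dots+t^eh_e)=r_0+t^e+O(t^{e+1}),\qquad t\downarrow0.$$

(ii) The point $0$ is strictly locally optimal if and only if, for some $c>0$,

$$\varphi(x)\le r_0-c\|x\|^\Delta\quad\text{for all }x\text{ near }0.$$

*Proof.* A local optimum has no ascent path. At any other point the sign in Theorem 2.4 is positive. Replace $\xi$ by its Taylor polynomial of degree $e$. Since $\varphi$ is $1$-Lipschitz, its value changes by $O(t^{e+1})$. This proves (i).

At a strict local optimum the sign is negative. Since $\|\xi(t)\|\le Ct$, equation (2.2) gives $M(\tau)\le r_0-c\tau^e\le r_0-c\tau^\Delta$ for small $\tau$. The converse in (ii) is immediate. □

## 3. THE EXPONENT CANNOT BE LOWERED

A single constraint can raise a number to a power of about $d^n$ if it uses nearly all coordinates of its touching point as auxiliary variables. We wish to compose about $n$ such operations. The difficulty is that the intermediate results must be stored in the coordinates of the center, where they interact with every auxiliary variable.

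We overcome this by storing each result as a *ratio* of two very small coordinates. We also multiply all auxiliary variables by a common small factor $b$. The constraints then form a tower of geometric-mean inequalities, of the kind familiar from conic modelling [12].

Let $n\ge9$ and $k\ge2$. Put

$$p=n-5,\qquad D=k^{p-3},\qquad A=D^{p-1}=k^{(n-6)(n-8)}.$$

Write a point of $\mathbf R^n$ as $(t,b,y)$, where $y=(y_0,y_1,\dots,y_{p+2})$. Choose distinct numbers $c_0,\dots,c_{p-1}\in[\frac14,\frac12]$. We define systems of equations $E_0,\dots,E_p$, all of degree at most $k$.

The system $E_0$ is

$$y_0=-c_0,\qquad y_1^2+\dots+y_{p+1}^2=b^2 .$$

For $1\le j\le p-1$, write $s=y_{j+1}$ and $u=-y_j$, and let $z_1,\dots,z_{p-2}$ be the remaining coordinates among $y_1,\dots,y_p$. The system $E_j$ is

$$\begin{gathered}
y_0=-c_j,\qquad s^2+u^2+y_{p+1}^2=st,\\
z_1=bs,\qquad b^{k-1}z_{i+1}=z_i^k\quad(1\le i\le p-3),\qquad bu=z_{p-2}.
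\end{gathered}$$

When $b\ne0$, its second line is equivalent to

$$z_i=bs^{k^{i-1}}\quad(1\le i\le p-2),\qquad u=s^D. \tag{3.1}$$

The system $E_p$ is

$$y_0=\tfrac12,\qquad y_p=-t/16,\qquad y_1=\dots=y_{p-1}=y_{p+1}=0.$$

Let $Z_j(t,b)$ be the set of unit vectors $y$ that solve $E_j$. No system involves $y_{p+2}$, which serves to make $\|y\|=1$. Every $Z_j(t,b)$ is invariant under changes of sign of $y_{p+1}$ and of $y_{p+2}$.

Let $h_j(t,b,y)$ be the sum of the squared residuals of $E_j$, and put

$$f_j=\|y\|^2-1-\lambda h_j .$$

By Sard's theorem we can choose $\lambda>0$ to be a regular value of each function $(\|y\|^2-1)/h_j$ on $\{h_j>0\}$. Where $h_j=f_j=0$, we have $\nabla f_j=(0,0,2y)\ne0$. So $\nabla f_j$ never vanishes on $\{f_j=0\}$.

Define $S$ by

$$f_j\le0\qquad(0\le j\le p) \tag{3.2}$$

together with

$$y_i^2\le1+b^2\quad(0\le i\le p+2),\qquad t\ge-1,\qquad t^2+b^2+\|y\|^2\le4. \tag{3.3}$$

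This is a compact region of the form (1.2) and of degree at most $2k$. It contains the unit ball.

For $t=b=0$, each $E_j$ fixes $y_0$ and forces $y_1=\dots=y_{p+1}=0$. Thus $Z_j(0,0)$ consists of two points. The constraints (3.3) touch the unit ball only on coordinate axes. Hence $\varphi(0)=1$, the set $Y(0)$ is finite, and exactly one constraint is active at each touching point.

**Lemma 3.1.** The point $0$ is not locally optimal.

*Proof.* Fix a small $t>0$. We construct a direction $v=(v_0,\dots,v_{p+2})$. Put $v_0=1$, $v_{p+1}=v_{p+2}=0$ and $v_p=16/t$. Since $D\ge2$, we can successively choose positive $v_{p-1},\dots,v_1$ so large that

$$sv_{j+1}-s^Dv_j\le\tfrac18\quad\text{for all }s\ge0 .$$

Then choose $b\in(0,t)$ with $b\sqrt p\,\|v\|<\frac18$.

Consider $x=(t,b,0)$. The sets excluded by (3.3) are at distance greater than one from $x$. Every point with $f_j\ge0$ has $\|y\|^2\ge1+\lambda h_j$. Therefore $\varphi(x)=1$, and $Y(x)$ consists of the points $(t,b,y)$ with $y\in\bigcup_jZ_j(t,b)$.

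We check that $\langle y,v\rangle<0$ for all these $y$.

- On $Z_0$ we have $\langle y,v\rangle\le-c_0+b\|v\|<0$.
- On $Z_p$ we have $\langle y,v\rangle=\frac12-1<0$.
- On $Z_j$, for $1\le j<p$, we have $0\le s\le t$. By (3.1),
$$\langle y,v\rangle\le-c_j+sv_{j+1}-s^Dv_j+b\sqrt p\,\|v\|<0 .$$

By (1.4), $\varphi(t,b,\varepsilon v)>1$ for all small $\varepsilon>0$. These points come arbitrarily close to $0$. □

**Lemma 3.2.** If $x=(t,b,v)$ is sufficiently close to $0$ and $\varphi(x)>1$, then

$$t>0,\qquad 0<|b|\le t^A,\qquad \varphi(x)\le1+t^{2A}.$$

*Proof.* The constraint $t\ge-1$ gives $\varphi(x)\le1+t$, so $t>0$. The first constraints in (3.3) give $\varphi(x)\le\sqrt{1+b^2}-|v_i|$, and hence

$$\varphi(x)-1+|v_i|\le b^2/2\quad\text{for all }i. \tag{3.4}$$

In particular $b\ne0$ and $\|v\|=O(b^2)$.

For $y\in Z_j(t,b)$, the point $(t,b,y)$ lies in the closure of the complement of $S$. Thus $\|y-v\|>1$, that is,

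$$\langle y,v\rangle<\tfrac12\|v\|^2 . \tag{3.5}$$

Whenever we use (3.5), we choose the signs of $y_{p+1}$ and $y_{p+2}$ so that their contributions to the left side are nonnegative.

*The system $E_0$.* Put $\bar v=(v_1,\dots,v_{p+2})$. Take $(y_1,\dots,y_{p+1})$ of length $|b|$ in the direction of $(v_1,\dots,v_{p+1})$. Since $|y_{p+2}|=(1-c_0^2-b^2)^{1/2}\ge|b|$, we obtain

$$|b|\,\|\bar v\|-c_0v_0<\tfrac12\|v\|^2=o\big(|b|\,\|\bar v\|+|v_0|\big).$$

The last estimate uses $\|v\|=O(b^2)$. As $\frac14\le c_0\le\frac12$, it follows that

$$v_0>0,\qquad |b|\,\|\bar v\|\le v_0,\qquad \|v\|^2=o(v_0). \tag{3.6}$$

Put $q_j=v_j/v_0$. By (3.6), $q_1\le1/|b|$.

*The system $E_p$.* Here (3.5) gives $\frac12-tq_p/16\le o(1)$. Hence $q_p\ge4/t$.

*The systems $E_j$, $1\le j<p$.* Let $0<s\le t/2$. Then $s^2+s^{2D}\le st$, so $Z_j(t,b)$ contains a point with this value of $s$. By (3.1) and (3.6), its coordinates $z_i$ contribute to $\langle y,v\rangle$ at most $\sqrt p\,|b|s\|\bar v\|=o(v_0)$ in absolute value. Dividing (3.5) by $v_0$, we find

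$$sq_{j+1}-s^Dq_j\le c_j+o(1)\le1 .$$

Therefore $q_{j+1}\ge2/s$ implies $q_j\ge s^{-D}$.

Put $s_p=t/2$ and $s_j=2s_{j+1}^D$. Then $2s_j\le(2s_{j+1})^D$, so all $s_j\le t/2$ and $2s_1\le t^A$. Descending induction gives $q_j\ge2/s_j$ for every $j$. Thus $|b|\le1/q_1\le t^A$. The bound on $\varphi(x)$ now follows from (3.4). □

**Theorem 3.3.** Let $n\ge9$ and $d\ge4$, and put $A=\lfloor d/2\rfloor^{(n-6)(n-8)}$. There is a compact region of the form (1.2), with $O(n)$ polynomial constraints of degree at most $d$, such that:

(i) $\varphi(0)=1$, the set $Y(0)$ is finite, and exactly one constraint is active at each touching point;

(ii) the point $0$ is not locally optimal;

(iii) $\varphi(x)\le1+\|x\|^{2A}$ near $0$;

(iv) every polynomial ascent path at $0$ has degree at least $A$.

*Proof.* Take $k=\lfloor d/2\rfloor$ in the construction. Statements (i)–(iii) have been proved. Along a polynomial ascent path, Lemma 3.2 shows that the coordinate $b$ is a nonzero polynomial vanishing to order at least $A$. This gives (iv). □

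**Corollary 3.4.** The bounds (1.3) hold.

*Proof.* The upper bound is Optimality Condition 2.5. For the lower bound take $k=d$. Instead of imposing (3.2), remove the algebraic sets $\{(t,b,y)\mid y\in Z_j(t,b)\}$ from the set (3.3). The resulting region has degree at most $d$. The description of $Y(x)$ in Lemma 3.1 and the inequalities (3.4) and (3.5) are unchanged. So both lemmas remain valid, now with $A=d^{(n-6)(n-8)}$. □

**Remark 3.5.** With quartic constraints in $\mathbf R^{16}$, Theorem 3.3 gives $A=2^{80}$. A test that examines the initial behavior of $\varphi$ along all polynomial paths of smaller degree finds no ascent at $0$, although $0$ is not locally optimal.

## 4. OTHER RESULTS

We first turn to convex and complementary convex constraints. If all touching points are strictly of open type, straight lines decide local optimality [1, Theorem 2.1 and its proof]. We show that a single closed-type point among convex obstacles can force an exponent quadratic in $n$. The building block is a small deformation of a round obstacle.

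**Lemma 4.1.** Let $k\ge2$, let $J$ be a set of $s\ge0$ coordinate indices, and let $j\notin J$. Let $\|a\|=2$, with $a_i=0$ for $i\in J\cup\{j\}$. Write $x'$ for $x$ with the coordinates in $J$ set to zero, and put $D=2k^s+1$.

There is an open convex set $O$ of degree at most $2k$, with smooth boundary, whose closure touches the unit ball only at $a/2$, and such that

$$\operatorname{dist}(x,O)-1=g(x)+\big(\tfrac14+o(1)\big)\big(\|x'-a\|^2-4\big)+o(\|x-x'\|). \tag{4.1}$$

Here, near $0$, we have $g(x)\le C(x_j)_+^D$, and $g(x)\ge cx_j^D$ when $x_j>0$.

*Proof.* For a point $y$, put $z_0=y_j$, and let $z=(z_1,\dots,z_s)$ be its coordinates in $J$. For a small fixed $\varepsilon>0$ define

$$h=\sum_{i=1}^s(z_i-\varepsilon z_{i-1}^k)^2+\varepsilon z_0z_s^2,\qquad H=h-\|z\|^2,$$

$$O=\{y\mid \|y-a\|^2<4,\ \ (5-\|y-a\|^2)^2>16(1+H)\}.$$

All coefficients of $H$ are $O(\varepsilon)$. Within the ball $\|y-a\|<2$, the set $O$ is therefore defined by

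$$F(y):=\|y-a\|^2+4\sqrt{1+H}-5<0,$$

where $F$ is $C^2$-close to $\|y-a\|^2-1$. Hence $O$ is convex with smooth boundary. Since $H$ and its gradient vanish at $a/2$, this point lies on the boundary and is the unique point nearest to $0$.

For $x$ near $0$ put

$$\hat\omega=\frac{x'-a}{\|x'-a\|},\qquad \hat x=a+2\hat\omega,\qquad g(x)=\operatorname{dist}(\hat x,O)-1 .$$

The distance from $O$ is $C^1$ near $0$, with gradient $-a/2$ at $0$. The mean value theorem between $\hat x$ and $x$ gives (4.1).

It remains to estimate $g$. Put $\theta=\hat\omega_j=(\frac12+o(1))x_j$. For $y$ on the boundary of $O$, write $y'=a+R\omega$ with $\|\omega\|=1$. The boundary equation factors as

$$\big((R-2)^2+\|z\|^2-1\big)\,\Phi=16h,\qquad \Phi=(R+2)^2+\|z\|^2-1\in[3,C].$$

Consequently

$$\|y-\hat x\|^2-1=16h/\Phi+2R\|\omega-\hat\omega\|^2 . \tag{4.2}$$

For the upper bound take $\omega=\hat\omega$, so that $z_0=R\theta$, and set $z_i=\varepsilon z_{i-1}^k$. By the intermediate value theorem, $F(y)=0$ for some $R\in(\frac12,\frac32)$. At this point $h$ is a positive constant times $(R\theta)^D$. So (4.2) gives $g(x)\le C(x_j)_+^D$.

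For the lower bound suppose $\theta>0$, and let $y$ be the point of $\operatorname{cl}O$ nearest to $\hat x$. As $x\to0$ we have $R\to1$ and $z_0,z\to0$. Let $E^2$ be the sum of squares in $h$, with $E\ge0$. Successive substitution gives $|z_s-\gamma z_0^{k^s}|\le CE$ for a constant $\gamma>0$. There are two cases.

If $z_0\ge\theta/2$, then

$$h\ge E^2+\varepsilon z_0\big(\tfrac12\gamma^2z_0^{2k^s}-CE^2\big)\ge c\theta^D .$$

If $z_0<\theta/2$, then $\|\omega-\hat\omega\|\ge|z_0/R-\theta|\ge c(\theta+|z_0|)$, while $h\ge-C|z_0|^3$.

In both cases the right side of (4.2) is at least $c\theta^D$. □

**Theorem 4.2.** Let $d\ge4$ and $4\le m\le n$. There is a region of degree at most $d$, obtained by removing $m-1$ open convex sets with smooth boundaries from a closed ball, with the following properties. The point $0$ has exactly $m$ touching points, all regular, and it is not locally optimal. Every polynomial ascent path at $0$ has degree at least

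$$\lfloor d/2\rfloor^{(m-3)(2n-m-2)/2}.$$

*Proof.* Put $k=\lfloor d/2\rfloor$, $p=m-1$, $\beta=\frac65$ and $\kappa=\frac85$. The containing ball has center $\beta e_n$ and radius $\beta+1$. The distance from $x$ to its complement is

$$1+\Big(\frac1{2\beta}+o(1)\Big)\sigma,\qquad\text{where }\ \sigma=2\beta x_n-\|x\|^2. \tag{4.3}$$

For $1\le j\le p-1$, let $O_j$ be the obstacle of Lemma 4.1 with $a=\beta e_n+\kappa e_{j+1}$. Take $J=\{j+2,\dots,n-1\}$ if $j\le p-2$, and $J=\emptyset$ if $j=p-1$. Denote the resulting exponent by $D_j$. For this obstacle,

$$\|x'-a\|^2-4=-\sigma-\|x-x'\|^2-2\kappa x_{j+1}. \tag{4.4}$$

The last obstacle $O_p$ is the cylinder $\|y'-a\|<1$, with $a=\beta e_n-\kappa e_p$ and $J=\{p+1,\dots,n-1\}$. Its distance from $x$ exceeds one exactly when

$$\sigma+x_{p+1}^2+\dots+x_{n-1}^2<2\kappa x_p. \tag{4.5}$$

The unit ball touches the containing sphere and each obstacle once, at distinct points. These points are regular, because the obstacles are convex and the containing ball has radius greater than one.

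To see that $0$ is not locally optimal, set $x_1=t>0$, $x_{j+1}=\eta x_j^{D_j}$ for $j<p$, and $x_{p+1}=\dots=x_{n-1}=0$. Choose the small $x_n$ for which $\sigma=x_p$. Then (4.3) exceeds one and (4.5) holds. By (4.1) and (4.4),

$$\operatorname{dist}(x,O_j)-1\ge(c/\eta-C)\,x_{j+1}\qquad(j<p).$$

For a small fixed $\eta>0$, this gives $\varphi(x)>1$ for all small $t$.

Conversely, let $x$ be near $0$ with $\varphi(x)>1$. By (4.3) and (4.5), we have $\sigma>0$, $x_p>0$, and $|x_i|\le C\sqrt{x_p}$ for $p<i<n$. We claim that

$$x_j>0,\qquad 0<x_{j+1}\le Cx_j^{D_j}\qquad(j=p-1,\dots,1). \tag{4.6}$$

For $j=p-1$ we have $x=x'$. For smaller $j$, the cases already proved and $D_{p-1}=3$ give $\|x-x'\|\le Cx_{j+1}$. In either case, (4.1) and (4.4) yield $0<C(x_j)_+^{D_j}-cx_{j+1}$. This proves (4.6) by descending induction.

Along a polynomial ascent path, $x_p$ is therefore a nonzero polynomial vanishing to order at least

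$$\prod_{j<p}D_j\ \ge\ \prod_{j=1}^{m-3}k^{\,n-j-2}=k^{(m-3)(2n-m-2)/2}.\qquad\square$$

**Remark 4.3.** For $m\le n$ regular touching points, Optimality Condition 2.5 gives the upper bound $4^n(2d-1)^{nm}$. The worst-case degree is thus $d^{(1+o(1))nm}$ when $d,m\to\infty$ and $m/n\to0$, even for convex obstacles in a ball.

We next show that the exponent $n^2$ is also right in the condition for strict optimality. This example has a nonsmooth boundary.

**Theorem 4.4.** Let $n\ge5$ and $d\ge2$. There is a compact region of degree at most $d$ in which $0$ is strictly locally optimal, $\varphi(0)=1$, and

$$M(\tau)\ge1-C\tau^{\alpha}\quad\text{for small }\tau,\qquad \alpha=d^{(n-2)(n-4)}.$$

*Proof.* Put $p=n-1$, $s=n-4$, $D=d^s$, $\beta=\frac35$ and $\kappa=\frac45$. Take the containing ball with center $\beta e_n$ and radius $\beta+1$, so that (4.3) holds with this $\beta$.

For $1\le j<p$ put $a_j=\beta e_n-\kappa e_{j+1}$. Write a point as $y=a_j+\theta e_j+\zeta$, where $\zeta_j=0$ and $\zeta_{j+1}=-u$. Let $z_0,\dots,z_s$ be the coordinates of $\zeta$ with indices other than $j$, $j+1$ and $n$. Define the open obstacle $O_j$ by

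$$\begin{gathered}
0<u<1,\qquad |\zeta_n|<u,\qquad 0<z_i<u\quad(0\le i\le s),\\
z_0>u^2,\qquad z_i^d>z_{i-1}u^{d-1}\quad(1\le i\le s),\qquad |\theta|z_s<u^2 .
\end{gathered}$$

These conditions imply $z_i>u^{1+d^{-i}}$, and hence $|\theta|<u^{1-1/D}$. Conversely, every pair $(\theta,u)$ with $0<u<1$ and $|\theta|<u^{1-1/D}$ occurs, as one sees by taking the $z_i$ just above their lower bounds.

For $y\in O_j$,

$$\|y-x\|^2=\|a_j-x\|^2-2\theta x_j+\big[\theta^2+2\langle\zeta,a_j-x\rangle+\|\zeta\|^2\big].$$

We have $\langle\zeta,a_j\rangle\ge u/5$, $\|\zeta\|\le\sqrt n\,u$ and $\theta^2\le u$. So for small $x$ the bracket lies between $cu$ and $Cu$. Minimizing over $(\theta,u)$ gives

$$\operatorname{dist}(x,O_j)^2-1=2\kappa x_{j+1}-\sigma-g_j(x),\qquad c|x_j|^D\le g_j(x)\le C|x_j|^D. \tag{4.7}$$

The last obstacle is

$$O_p=\{\beta e_n+\kappa e_p+\zeta\ \mid\ |\zeta_i|<\zeta_p<1\text{ for }i\ne p\}.$$

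For small $x$, the nearest point of its closure is its apex, so

$$\operatorname{dist}(x,O_p)^2-1=-2\kappa x_p-\sigma. \tag{4.8}$$

Let $S$ be the closed ball with these obstacles removed. Then $\varphi(0)=1$.

Suppose that $x$ is small and $\varphi(x)\ge1$. By (4.3), $\sigma\ge0$, and by (4.8), $x_p\le0$. By (4.7), $x_{j+1}\ge c|x_j|^D$ for every $j<p$. Hence $x_1=\dots=x_p=0$. Then (4.8) gives $\sigma=0$, and so $x=0$. This proves strict local optimality.

Finally set $x_1=t$ and $x_{j+1}=Kx_j^D$ with $K$ large, and choose the small $x_n$ for which $\sigma=0$. The right sides of (4.7) are then nonnegative. Thus $\varphi(x)\ge1-Cx_p\ge1-Ct^{D^{p-1}}$. Since $\|x\|\ge t$ and $D^{p-1}=\alpha$, the theorem follows. □

**Remark 4.5.** By Optimality Condition 2.5(ii), a center near a strict local optimum, with radius within $\epsilon$ of the optimal one, lies within $O(\epsilon^{1/\Delta})$ of that optimum. Theorem 4.4 shows that in general this exponent cannot exceed $d^{-(n-2)(n-4)}$.

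**Remark 4.6.** Two gaps remain. For fixed $d$, the bases of the upper and lower bounds differ by a constant factor: about two for general regions, and about four for the class (1.2). For convex obstacles with about $n$ touching points, our results place the asymptotic coefficient of $n^2$ in the exponent only between $\frac12$ and $1$.

## References

[1] Z.Q. Xia, J.-J. Strodiot and V.H. Nguyen, "Some further optimality conditions for the $C_M$-embedded problem", Working Paper WP-88-051, IIASA, Laxenburg (1988).

[2] L.M. Vidigal and S.W. Director, "A design centering algorithm for nonconvex regions of acceptability", IEEE Trans. Computer-Aided Design CAD-1 (1982) 13–24.

[3] J.F. Bonnans and A. Shapiro, Perturbation Analysis of Optimization Problems (Springer, New York, 2000).

[4] J. Kollár, "An effective Łojasiewicz inequality for real polynomials", Period. Math. Hungar. 38 (1999) 213–221.

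[5] S. Basu and M.-F. Roy, "Quantitative curve selection lemma", Math. Z. 300 (2022) 2349–2361.

[6] S. Basu and A. Mohammad-Nezhad, "Improved effective Łojasiewicz inequality and applications", Forum Math. Sigma 12 (2024).

[7] G. Li, B.S. Mordukhovich, T.T.A. Nghia and T.S. Pham, "Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates", Math. Programming 168 (2018) 313–346.

[8] G. Jeronimo, D. Perrucci and E. Tsigaridas, "On the minimum of a polynomial function on a basic closed semialgebraic set and applications", SIAM J. Optim. 23 (2013) 241–255.

[9] C. Arnal, D. Cohen-Steiner and V. Divol, "Critical points of the distance function to a generic submanifold", arXiv:2312.13147.

[10] A. Morgan and A. Sommese, "A homotopy for solving general polynomial systems that respects m-homogeneous structures", Appl. Math. Comput. 24 (1987) 101–113.

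[11] J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry (Springer, Berlin, 1998).

[12] A. Ben-Tal and A. Nemirovski, Lectures on Modern Convex Optimization (SIAM, Philadelphia, 2001).
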